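# Once Clipped, Always Clipped: the Critical Risk of SGD with Gradient Clipping in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional least squares, whether gradient clipping speeds up SGD depends on the label noise and on the current risk. We ask whether the answer can switch back and forth as the risk decreases, and prove that it cannot. For every noise distribution and batch size there is a critical risk, possibly zero or infinite, such that clipping helps exactly below it. This follows from a Stam-type inequality for optimally tuned norm clipping. The same inequality shows that the greedy clipping schedule is globally optimal for every data covariance.

We then locate the critical risk. It is infinite for all noise that is not subgaussian, and for bounded noise we characterize when it is finite. At batch size one it is positive whenever the kurtosis exceeds $10/3$, and this constant is sharp. For large batches, the optimal fraction of clipped steps converges to a universal function of the kurtosis of the residuals, which rises from $0$ at kurtosis $3$ to $1$ at kurtosis $5$.

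## 1 Introduction

Gradient clipping passes each stochastic gradient through the map
$$\operatorname{clip}_c(z)=\min(1,c/\|z\|)\,z .$$
Marshall, Xiao, Agarwala and Paquette (2024) determined its effect on streaming least squares in high dimensions. Clipping multiplies the descent term by a factor $\mu_c$ and the variance term by a factor $\nu_c$. After the learning rate is retuned, it helps at risk $R$ exactly when some threshold satisfies their *clipping-comparison criterion*
$$\mu_c^2(R)/\nu_c(R)>1. \tag{CCC}$$
They proved that (CCC) never holds for Gaussian noise, and that it can be satisfied at small risk for a family of three-point noises.

What can the set of risks at which clipping helps look like? The ratio in (CCC) is not monotone in $R$ for a fixed threshold. For noise with structure on several scales, one might therefore expect to have to turn clipping on and off several times in one run. We show the following, for mini-batches of any fixed size.

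- Adding Gaussian noise of variance $s$ to a random vector raises its optimally clipped variance by at least $s$. No assumption on the vector is needed (Sec. 3).
- Clipping helps exactly on an interval of risks $(0,R_{\rm crit})$, and its benefit grows as the risk falls. Greedily maximizing the ratio in (CCC) is optimal among all schedules, for every covariance (Sec. 4).
- We characterize $R_{\rm crit}=0$ in general and $R_{\rm crit}=\infty$ for bounded noise. A *neutral law*, for which all thresholds tie, gives sharp moment bounds (Sec. 5).
- For large batches, the optimal clipping frequency depends only on the kurtosis of the residuals (Sec. 6).

**Related work:** Marshall et al. (2024) treat batch size one. They show that the greedy max-(CCC) schedule is optimal for isotropic data, and is no worse than unclipped SGD for anisotropic data. Suvorikova et al. (2026) meet the same variance ratio in averaged SGD on a scalar quadratic. They show that clipping hurts under Gaussian noise and helps under some heavy-tailed laws. Worst-case rates for clipping are studied by Zhang et al. (2020) and Koloskova et al. (2023), among many others.

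At batch size one and for symmetric noise, our central quantity is the asymptotic variance of the location estimator of Huber (1964). Minimizing this variance over *all* nonlinearities gives the inverse Fisher information, which is superadditive under convolution (Stam, 1959). Donoho and Montanari (2016) apply that fact to noise plus a Gaussian in high-dimensional regression. Feng et al. (2024) solve the minimization over the convex cone of monotone nonlinearities.

The usual proof of Stam's inequality averages a nonlinearity over the added noise. It does not apply here, because an average of clipping maps is not a clipping map. We use instead a maximum principle in the style of the semigroup method (Bakry et al., 2014). To our knowledge the resulting inequality is new even in dimension one.

## 2 Problem setup

**Assumption 1.** The data are $x\sim N(0,K)$ with $\|K\|=1$ and intrinsic dimension $d=\operatorname{Tr}K$. The targets are $y=\langle x,\theta^*\rangle+\epsilon$, where $\epsilon$ is independent of $x$ and has an arbitrary law.

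We write $\sigma^2=\mathbb E\epsilon^2\in[0,\infty]$ and, when $0<\sigma<\infty$, $\kappa=\mathbb E\epsilon^4/\sigma^4$. The risk is $\mathcal R(\theta)=\frac12\mathbb E\langle x,\theta-\theta^*\rangle^2$.

Fix a batch size $b\ge1$. At each step we draw $b$ fresh samples. Let $X$ have columns $x_1,\dots,x_b$, and let $\ell\in\mathbb R^b$ collect the residuals $\ell_i=\langle x_i,\theta_k\rangle-y_i$. Clipped SGD is
$$\theta_{k+1}=\theta_k-\frac{\eta_k}{d}\operatorname{clip}_{c_k\sqrt d}(X\ell).$$
At risk $R$, the vector $\ell$ has the law of $\ell_R=\sqrt{2R}\,Z-\boldsymbol\epsilon$. Here $Z\sim N(0,I_b)$ is independent of $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_b)$.

**Definition 1 (Clipped variance).** For a random vector $\xi\in\mathbb R^b$ and $c\in(0,\infty]$, let
$$\mu_c(\xi)=\mathbb E\,\chi_c(\|\xi\|),\qquad \chi_c(r)=\mathbf 1_{r\le c}+\frac{b-1}{b}\,\frac cr\,\mathbf 1_{r>c},\qquad a_c(\xi)=\frac1b\,\mathbb E\min(\|\xi\|^2,c^2).$$
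The clipped variance and the optimally clipped variance are
$$V_c(\xi)=\frac{a_c(\xi)}{\mu_c(\xi)^2},\qquad \mathcal V(\xi)=\inf_{0<c\le\infty}V_c(\xi),$$
with $V_c=\infty$ if $\mu_c=0$. When $\xi=\ell_R$ we write $\mu_c(R)$, $a_c(R)$, $V_c(R)$ and $\mathcal V(R)$.

The function $b\chi_c(\|z\|)$ is the divergence of $\operatorname{clip}_c(z)$. Note that $\mu_c$ is the probability of not clipping only when $b=1$. The variance reduction factor is $\nu_c(R)=a_c(R)/(2R+\sigma^2)$, so (CCC) reads $V_c(R)<2R+\sigma^2$.

A *schedule* is a pair of measurable functions $\eta(t)\in[0,\infty)$ and $c(t)\in(0,\infty]$ on $[0,T]$. We require $\eta$ to be bounded, and also $c$ if $\sigma=\infty$. Let $(\lambda_i,w_i)$ be the eigenpairs of $K$. The deterministic dynamics are
$$\dot u_i=-2\eta\,\mu_c(R_t)\lambda_iu_i+\frac{\eta^2\lambda_i}{d}\,a_c(R_t),\qquad R_t=\frac12\sum_i\lambda_iu_i(t), \tag{1}$$
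with $u_i(0)=\langle\theta_0-\theta^*,w_i\rangle^2$ and $R_0>0$. The identity
$$\partial_s\,\mathbb E F(\xi+\sqrt sZ)=\frac1{2s}\,\mathbb E\big[F(\xi+\sqrt sZ)(\|Z\|^2-b)\big] \tag{2}$$
shows that $\mu_c$ and $a_c$ are locally Lipschitz in $R>0$. This holds uniformly over bounded $c$, and over all $c$ if $\sigma<\infty$. The right side of (1) grows at most linearly and $R_t\ge R_0e^{-2\int_0^t\eta}$, so every schedule has a unique solution.

**Proposition 1.** *Fix $b$, $T$ and $M$. Let $\eta_k\in[0,M]$ and $c_k\in(0,M]$ depend arbitrarily on earlier batches. Suppose $\|\theta_0-\theta^*\|^2\le M$ and $\mathcal R(\theta_0)\ge1/M$. Let $R_t$ solve (1) for the realized schedule $(\eta_{\lfloor td/b\rfloor},c_{\lfloor td/b\rfloor})$. Then, as $d\to\infty$,*
$$\max_{k\le Td/b}|\mathcal R(\theta_k)-R_{kb/d}|=O_{\mathbb P}(d^{-1/2}).$$

This extends the deterministic limit of Marshall et al. (2024) to mini-batches, arbitrary noise and adaptive schedules. The proof follows their martingale and Grönwall method and is in Appendix E. From now on we work with (1).

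## 3 A Stam inequality for clipping

Raising the risk adds independent Gaussian noise to the residuals. Our main theorem describes the effect of this on $\mathcal V$.

**Theorem 1.** *Let $\xi$ be any random vector in $\mathbb R^b$, let $Z\sim N(0,I_b)$ be independent of it, and let $s>0$. Then*
$$\mathcal V(\xi+\sqrt sZ)\ \ge\ \mathcal V(\xi)+s .$$
*Moreover, $V_c(\xi+\sqrt sZ)>\mathcal V(\xi)+s$ for every finite $c$.*

Informally, retuning the threshold never recovers any part of an added Gaussian variance.

**Remark:** Both the tuning and the Gaussian are needed. Let $b=1$ and let $\xi,\xi'$ be independent random signs. Then $V_{1/2}(\xi)=\infty$ while $V_{1/2}(\xi+\sqrt sZ)<\infty$, so the inequality fails at a fixed threshold. Also $\mathcal V(\xi)=\mathcal V(\xi')=1$, while $\mathcal V(\xi+\xi')=0$ because the sum has an atom at zero. So $\mathcal V$, unlike the inverse Fisher information, is not superadditive in general.

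The proof converts Gaussian smoothing of $\xi$ into a random motion of the threshold. For a function $h$ on $(0,\infty)$, define
$$Jh(c)=\int_1^\infty\big(h(cu)-h(c)\big)\frac{3\,du}{u^4},\qquad Lh=\frac12h''+\frac{b-1}{c^2}\Big(Jh-\frac c2h'\Big). \tag{3}$$
The operator $L$ generates a Brownian motion with compensated upward jumps $c\mapsto cu$. In particular, $Lh\ge0$ at a global minimum of $h$.

**Lemma 1.** *Write $\mu=\mu_c(\xi+\sqrt sZ)$ and $a=a_c(\xi+\sqrt sZ)$. For $s>0$ and $0<c<\infty$,*
$$(\partial_s-L)\mu=0,\qquad (\partial_s-L)\sqrt a>\frac{\mu^2}{2\sqrt a}.$$

Theorem 1 follows from Lemma 1 by a maximum principle. Both proofs are in Appendix A.

## 4 When does clipping start to help?

We first record some regularity properties, which are proved in Appendix B.

**Lemma 2.** *For $R>0$ the infimum $\mathcal V(R)$ is attained. As $R$ ranges over a compact subset of $(0,\infty)$, the minimizers stay in a compact subset of $(0,\infty]$, which is bounded if $\sigma=\infty$. The largest minimizer $c^*(R)$ is measurable in $R$. The function $\mathcal V(R)$ is locally Lipschitz on $(0,\infty)$ and continuous at $0$.*

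The threshold $c^*(R)$ is the max-(CCC) threshold of Marshall et al. (2024).

### 4.1 The critical risk

Define the *effective noise* by $\sigma_{\rm eff}^2(R)=\mathcal V(R)-2R$. Taking $c=\infty$ shows that $\sigma^2_{\rm eff}\le\sigma^2$.

**Theorem 2.** *Let $0<\sigma<\infty$. There is $R_{\rm crit}\in[0,\infty]$, depending only on $b$ and the noise law, such that for every $R>0$,*
$$\text{some threshold satisfies (CCC) at risk }R\iff R<R_{\rm crit}.$$
*On $[0,R_{\rm crit})$, the effective noise is strictly increasing and $\sup_c\mu_c^2/\nu_c$ is strictly decreasing. Finally, $R_{\rm crit}=0$ if and only if $\mathcal V(\boldsymbol\epsilon)=\sigma^2$.*

*Proof.* Let $0\le R<R'$. Theorem 1 with $\xi=\ell_R$ and $s=2(R'-R)$ gives $\sigma^2_{\rm eff}(R)\le\sigma^2_{\rm eff}(R')$. By Lemma 2, $\sigma^2_{\rm eff}$ is continuous. The set where $\sigma^2_{\rm eff}<\sigma^2$ is therefore of the form $[0,R_{\rm crit})$, and it is empty exactly when $\mathcal V(\boldsymbol\epsilon)=\sigma^2$.

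If $R'<R_{\rm crit}$, then $c^*(R')$ is finite, so the strict form of Theorem 1 gives $\sigma^2_{\rm eff}(R)<\sigma^2_{\rm eff}(R')$. The claim about the ratio follows from
$$\Big(\sup_c\frac{\mu_c^2}{\nu_c}\Big)^{-1}=1-\frac{\sigma^2-\sigma_{\rm eff}^2(R)}{2R+\sigma^2}.\qquad\square$$

Thus a computation on the noise alone decides whether clipping is useful at any stage of training. When $\sigma=\infty$, clipping trivially helps at every risk.

### 4.2 The optimal schedule

For anisotropic data the risk does not solve a scalar equation, so a greedy choice of threshold is not automatically optimal. If $\mathcal V$ decreased somewhere, a higher risk now could mean less noise injected into slow eigendirections later. Theorem 1 rules this out.

**Theorem 3.** *Take any covariance, noise law and batch size. Let $(\eta,c)$ be any schedule, with solution $(u_i,R_t)$, and put $\gamma(t)=\eta(t)\mu_{c(t)}(R_t)$. The feedback rule*
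$$\tilde c(t)=c^*(\tilde R_t),\qquad \tilde\eta(t)=\gamma(t)/\mu_{\tilde c(t)}(\tilde R_t)$$
*defines a schedule whose solution satisfies $\tilde u_i(t)\le u_i(t)$ for all $i$ and $t$. Moreover, $\tilde R_T<R_T$ unless $c(t)$ minimizes $V_c(R_t)$ for almost every $t$ with $\eta(t)>0$.*

*Proof.* The two systems are
$$\dot u_i=-2\gamma\lambda_iu_i+\frac{\gamma^2\lambda_i}{d}V_{c(t)}(R_t),\qquad \dot{\tilde u}_i=-2\gamma\lambda_i\tilde u_i+\frac{\gamma^2\lambda_i}{d}\mathcal V(\tilde R_t).$$
By Lemma 2 the second has a unique local solution. Let $D=\sum_i(\tilde u_i-u_i)_+$. Since $\mathcal V$ is nondecreasing and locally Lipschitz, on compact subintervals of the interval of existence we have, almost everywhere,
$$\dot D\le\gamma^2\big(\mathcal V(\tilde R_t)-\mathcal V(R_t)\big)_+\le C(\tilde R_t-R_t)_+\le CD .$$
Hence $D=0$. It follows that $R_0e^{-2\int_0^t\gamma}\le\tilde R_t\le R_t$, so the solution extends to $[0,T]$. By Lemma 2, $\mu_{\tilde c(t)}(\tilde R_t)$ is bounded away from zero and $(\tilde\eta,\tilde c)$ is a schedule. Finally,
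$$u_i(T)-\tilde u_i(T)=\frac{\lambda_i}{d}\int_0^Te^{-2\lambda_i\int_t^T\gamma}\,\gamma(t)^2\big(V_{c(t)}(R_t)-\mathcal V(\tilde R_t)\big)\,dt,$$
and the last factor is at least $V_{c(t)}(R_t)-\mathcal V(R_t)\ge0$. This gives the strict inequality. $\square$

The optimal method thus leaves gradients unclipped while $R_t\ge R_{\rm crit}$ and uses a finite threshold below that level. Its dynamics are those of unclipped SGD with $\sigma^2$ replaced by $\sigma_{\rm eff}^2(R_t)$. By Proposition 1, the comparison also covers bounded thresholds chosen adaptively from past gradients.

**Example 1 (Isotropic data).** If $K=I$, then $\dot R=-2\gamma R+\gamma^2\mathcal V(R)/2$. The best $\gamma$ gives $\frac{d}{dt}R_t^{-1}=2/\mathcal V(R_t)$. Hence $tR_t\to\mathcal V(\boldsymbol\epsilon)/2$, compared with $\sigma^2/2$ without clipping.

## 5 Where is the critical risk?

In this section $0<\sigma<\infty$. The proofs are in Appendix C.

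### 5.1 The neutral law

**Definition 2.** The *neutral law* is the law of the symmetric random variable $N$ with
$$N^2=-2\big(W+\log(1-W)\big),\qquad W\sim\text{Uniform}(0,1).$$

**Theorem 4.** *Let $b=1$. Then $\mathbb EN^2=1$, $\mathbb EN^4=10/3$, and $V_c(N)=1$ for every $c$. Furthermore:*

1. *Every real random variable $\xi$ satisfies $\mathcal V(\xi)\le(\mathbb E|\xi|^p/\mathbb E|N|^p)^{2/p}$ for $0<p<2$. Equality holds for multiples of $N$.*
2. *If $R_{\rm crit}=0$, then $\kappa\le10/3$, with equality exactly when $|\epsilon|$ has the law of $\sigma|N|$.*
3. *If $\kappa>10/3$, then $R_{\rm crit}\ge\frac{\sigma^2}{2}\big(\sqrt{3\kappa-9}-1\big)>0$.*

With Example 1, the first part gives the sharp asymptotic risk constant of optimally clipped SGD under a $p$-th moment bound on the noise. The same law is the worst case for every $p$, and it is subgaussian.

### 5.2 Noise for which clipping always helps

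Let $U$ be uniform on the unit sphere of $\mathbb R^b$ and independent of $\boldsymbol\epsilon$. Set
$$m(h)=e^{-\sigma^2h^2/2}\;\mathbb E\,e^{h\langle\boldsymbol\epsilon,U\rangle}.$$
For Gaussian noise, $m\equiv1$.

**Theorem 5.** *For any batch size, $R_{\rm crit}<\infty$ implies that*
$$m(h)<\infty\quad\text{and}\quad hm'(h)<m(h)\qquad\text{for all }h>0. \tag{4}$$
*Conversely, if the noise is bounded, then (4) implies $R_{\rm crit}<\infty$.*

**Corollary 1.** *Clipping helps at every risk in each of the following cases:*

1. *the noise is not subgaussian, and $b$ is arbitrary;*
2. *$\kappa>3$, and $b$ is large enough depending on the noise law;*
3. *the noise is neutral, and $b\ge2$.*

Neutral noise has $R_{\rm crit}=0$ at $b=1$ and $R_{\rm crit}=\infty$ at $b=2$. Batching can therefore make clipping useful where it was useless.

**Example 2.** Gaussian noise has $R_{\rm crit}=0$ at every batch size, by Theorem 1 with $\xi=0$. Laplace noise and finite-variance Student-t noise have $R_{\rm crit}=\infty$ at every batch size.

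Now let $b=1$. For uniform noise on $[-1,1]$ and $c\le1$, we have $V_c(\epsilon)=1-2c/3\ge\sigma^2$. Hence $R_{\rm crit}=0$, which Marshall et al. (2024) observed numerically.

Their three-point noise has $\mathbb P(\epsilon=\pm1)=p/2$ each and $\mathbb P(\epsilon=0)=1-p$, with $0<p<1$. The atom at zero gives $\mathcal V(\epsilon)=0$, so $R_{\rm crit}>0$. By Theorem 5, $R_{\rm crit}$ is finite exactly when
$$\frac{ph\sinh h}{1-p+p\cosh h}<1+ph^2\qquad\text{for all }h>0.$$
This holds for $p\ge1/4$, since the left side is less than $h$. It fails for $p=1/10$ at $h=5$.

## 6 How often should large batches be clipped?

At risk $R$, a single residual has kurtosis
$$\kappa_R=3+\frac{(\kappa-3)\sigma^4}{(2R+\sigma^2)^2}. \tag{5}$$
Let $G$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. The function
$$\rho(z)=\Phi(z)\,\mathbb E(G-z)_+/\varphi(z)$$
decreases strictly from $1$ to $0$, as we verify in Appendix D.

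**Theorem 6.** *Let $\kappa<\infty$ and fix $R>0$. As $b\to\infty$, the optimal clipping frequency satisfies*
$$\mathbb P\big(\|\ell_R\|>c^*(R)\big)\longrightarrow
\begin{cases}0,&\kappa_R\le3,\\[2pt] \bar\Phi\Big(\rho^{-1}\Big(\dfrac{2(\kappa_R-3)}{\kappa_R-1}\Big)\Big),&3<\kappa_R<5,\\[6pt] 1,&\kappa_R\ge5.\end{cases}$$

For example, at $\kappa_R=11/3$ half of the steps should be clipped. From $\kappa_R=5$ onward almost every step should be clipped, as in normalized SGD. By (5), the limiting frequency never decreases as the risk falls. The proof, in Appendix D, also shows that the best ratio in (CCC) is $1+O(1/b)$. For $\kappa_R\ge5$ it equals $1+(3\kappa_R-11)/(4b)+o(1/b)$.

## 7 Conclusion

In high-dimensional streaming least squares, the decision to clip changes at most once as the risk decreases. The reason is that optimally tuned clipping obeys Stam's inequality under Gaussian smoothing. This also reduces the design of the optimal clipping schedule to a one-dimensional minimization at each risk, whatever the covariance.

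Our results use Gaussian data and take $d\to\infty$ before $b\to\infty$. The critical risk marks where the gain is positive, and the gain may be very small at high risk. We have proved that (4) is sufficient for a finite critical risk only when the noise is bounded. We do not know whether a single transition persists for other losses.

## References

- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- D. Donoho, A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.
- O. Y. Feng, Y.-C. Kao, M. Xu, R. J. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
- P. J. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- A. Koloskova, H. Hendrikx, S. U. Stich (2023). Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*.
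- N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette (2024). To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733.
- A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.
- A. Suvorikova et al. (2026). Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

## A Proof of the main theorem

### A.1 Proof of Lemma 1

Let $Y=\|\xi+\sqrt sZ\|$ have density $f$. Primes denote derivatives in $c$. Define
$$S(c)=\mathbb P(Y>c),\qquad I_k(c)=\mathbb E[Y^{-k};Y>c],\qquad H(c)=\mathbb E(1-c/Y)_+=c\int_c^\infty\frac{S(r)}{r^2}\,dr,$$
and put $A=ba$. By Definition 1,
$$b(1-\mu)=S+(b-1)H,\qquad A(c)=\int_0^c2rS(r)\,dr. \tag{6}$$
For monotone $h\in C^1$, Fubini's theorem gives $Jh(c)=\int_c^\infty h'(r)(c/r)^3\,dr$.

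The density $p$ of $\xi+\sqrt sZ$ is smooth and positive, and solves $\partial_sp=\frac12\Delta p$. Integrating over the ball of radius $c$ gives
$$\partial_sS=-\frac12f'+\frac{b-1}{2c}f. \tag{7}$$
By (2), $|\partial_sS|\le b/s$. The divergence theorem applied to $z\,p(z)$ gives $f(r)\le b/r+\|\nabla p\|_{L^1}$. These bounds justify the differentiations under the integral and the integrations by parts below.

**Step 1: the equation for $\mu$.** Inserting (7) into the integral for $H$ and integrating by parts,
$$\partial_sH=\frac{f}{2c}+\frac{b-3}{2}\,cI_3 .$$
Since $H'=-I_1$, we also have
$$b\mu'=f+(b-1)I_1,\qquad b\mu''=f'-\frac{b-1}{c}f,\qquad bJ\mu=c^3I_3+\frac{b-1}{2}\big(cI_1-c^3I_3\big).$$
Substituting into (6) and (3) shows that
$$b\,\partial_s\mu=\frac12f'-\frac{b-1}{c}f-\frac{(b-1)(b-3)}{2}\,cI_3=b\,L\mu .$$

**Step 2: the equation for $A$.** From (6) and (7), $\partial_sA=b(1-S)-cf$. Also $A'=2cS$, $A''/2=S-cf$ and $JA=2c^2H$. Therefore $LA=S-cf+(b-1)(2H-S)$, and
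$$(\partial_s-L)A=b-2S-2(b-1)H=b(2\mu-1). \tag{8}$$

**Step 3: taking the square root.** Let $B=\sqrt A$. Expanding $L(B^2)$ gives
$$2B(\partial_s-L)B=(\partial_s-L)A+(B')^2+\frac{b-1}{c^2}Q,\qquad Q=JA-2B\,JB. \tag{9}$$
We bound the last two terms from below. As $0<S<1$, we have $B(c)<c$, and so
$$B'=cS/B>S. \tag{10}$$

For $r\ge c$, let $Y_r=\min(\max(Y,c),r)$ and
$$\tau(r)=c\int_c^r\frac{S(x)}{x^2}\,dx=1-\mathbb E[c/Y_r].$$
Thus $\tau(c)=0$ and $\tau(\infty)=H(c)$. The integral formula for $J$ gives
$$Q=2c^2\int_c^\infty\Big(1-\frac{B(c)}{B(r)}\Big)\tau'(r)\,dr .$$
Now $A(r)-A(c)=\mathbb EY_r^2-c^2$ and $A(c)\le c^2$, so $A(r)/A(c)\ge\mathbb EY_r^2/c^2$. By Jensen's inequality,
$$\frac{B(c)}{B(r)}\le\frac{c}{(\mathbb EY_r^2)^{1/2}}\le\mathbb E\frac c{Y_r}=1-\tau(r).$$
Hence $Q\ge2c^2\int_c^\infty\tau\tau'=c^2H^2$. Combining this with (10), the Cauchy–Schwarz inequality and (6),
$$(B')^2+\frac{b-1}{c^2}Q>S^2+(b-1)H^2\ge\frac{(S+(b-1)H)^2}{b}=b(1-\mu)^2 .$$
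By (8) and (9),
$$2B(\partial_s-L)B>b(2\mu-1)+b(1-\mu)^2=b\mu^2.$$
Since $B=\sqrt{ba}$, this is the claim. $\square$

### A.2 Proof of Theorem 1

Let $v=\mathcal V(\xi)$, which is finite because $\mu_c(\xi)>0$ for large finite $c$. Fix $s_1>0$. On the compact set $[0,\infty]\times[0,s_1]$ define
$$\Psi(c,s)=\sqrt{a_c(\xi+\sqrt sZ)}-\sqrt{v+s}\;\mu_c(\xi+\sqrt sZ)\ \in(-\infty,\infty],$$
using $\chi_0(r)=\mathbf 1_{r=0}$ and $\chi_\infty=1$. The function $\chi_c(r)$ is bounded and jointly upper semicontinuous, and $\min(r^2,c^2)$ is continuous. By Fatou's lemma, $\Psi$ is lower semicontinuous, so it attains its minimum.

We have $\Psi\ge0$ on three sides of the rectangle.

- At $s=0$ with $c>0$, this is the definition of $v$.
- At $c=\infty$, we have $\mu=1$ and $a=V_\infty(\xi)+s\ge v+s$.
- At $c=0$, we have $\Psi=-\sqrt{v+s}\;\mathbb P(\xi+\sqrt sZ=0)$, which vanishes for $s>0$. It also vanishes for $s=0$: if $\mathbb P(\xi=0)>0$, then $v\le c^2/\mathbb P(\xi=0)^2$ for every $c>0$, so $v=0$.

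Suppose $\Psi\le0$ at some point with $0<c<\infty$ and $0<s\le s_1$. Then the minimum is nonpositive and is attained at such a point. There, $\partial_s\Psi\le0$, $\Psi'=0$, $\Psi''\ge0$ and $J\Psi\ge0$. Thus $(\partial_s-L)\Psi\le0$. But Lemma 1 gives
$$(\partial_s-L)\Psi>\frac{\mu^2}{2\sqrt a}-\frac{\mu}{2\sqrt{v+s}}=\frac{-\mu\Psi}{2\sqrt{a(v+s)}}\ge0,$$
a contradiction. Hence $V_c(\xi+\sqrt sZ)>v+s$ for all finite $c$ and all $s>0$. The case $c=\infty$ was checked above. $\square$

## B Proof of Lemma 2

Let $R$ range over a compact interval $I\subset(0,\infty)$. The density of $\ell_R$ is positive, with uniformly bounded second derivatives. So $Y=\|\ell_R\|$ has density $k_0r^{b-1}+O(r^{b+1})$ near zero. As $c\to0$,
$$ba_c=c^2-\frac{2k_0c^{b+2}}{b(b+2)}+O(c^{b+4}),\qquad \mu_c=k_1c+O(c^{b+2}).$$
Here $k_1=k_0$ if $b=1$. If $b\ge2$, then $k_1=\frac{b-1}{b}\mathbb EY^{-1}$, and the two terms of order $c^b$ in $\mu_c$ cancel. Both $k_0$ and $k_1$ are bounded above and away from zero on $I$. Hence, uniformly on $I$,
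$$V_c(R)=\frac1{bk_1^2}\Big(1-\frac{2k_0c^b}{b(b+2)}+O(c^{b+1})\Big). \tag{11}$$
It follows that there are $0<c_1<c_2$ with $V_c(R)>V_{c_2}(R)$ for all $c<c_1$ and $R\in I$.

The map $(c,R)\mapsto V_c(R)$ is continuous from $[c_1,\infty]\times I$ to $(0,\infty]$. At $c=\infty$ this uses dominated convergence if $\sigma<\infty$, and Fatou's lemma if $\sigma=\infty$. Therefore minimizers exist, and the minimizing pairs $(c,R)$ form a compact set. This set avoids $c=\infty$ if $\sigma=\infty$. The largest minimizer is upper semicontinuous, hence measurable. On the compact range of minimizing thresholds, $\mu_c$ is bounded away from zero, and $\mu_c$ and $a_c$ are uniformly Lipschitz in $R$ by (2). So $\mathcal V$ is Lipschitz on $I$.

It remains to prove continuity at $0$. Theorem 1 gives $\mathcal V(R)\ge\mathcal V(0)$. Conversely, $V_c(R)\to V_c(0)$ as $R\to0$ whenever $\mu_c(0)>0$ and $c$ is not an atom of $\|\boldsymbol\epsilon\|$. Since $\mu_c(0)$ and $a_c(0)$ are right-continuous in $c$, such thresholds suffice to approach $\mathcal V(0)$. Hence $\limsup_{R\to0}\mathcal V(R)\le\mathcal V(0)$. $\square$

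## C Proofs of the bounds on the critical risk

### C.1 Proof of Theorem 4

By Definition 2, $\mu=\mathbb P(|N|\le c)$ solves
$$-\mu-\log(1-\mu)=c^2/2. \tag{12}$$
Differentiating gives $(\mu^2)'=2c(1-\mu)=\partial_ca_c(N)$. Hence $a_c(N)=\mu_c(N)^2$ for all $c$, and letting $c\to\infty$ gives $\mathbb EN^2=1$. Since $\mathbb E\log^2(1-W)=2$ and $\mathbb E[W\log(1-W)]=-3/4$,
$$\mathbb EN^4=4\big(\tfrac13-\tfrac32+2\big)=\tfrac{10}3 .$$

Let $\xi$ be real with $v=\mathcal V(\xi)>0$. We claim that
$$a_c(\xi)\ge a_c(\sqrt vN)\qquad\text{for all }c. \tag{13}$$
Call the two sides $a(c)$ and $\bar a(c)$. Both are absolutely continuous and vanish at $0$. Since $\mu_c(\xi)\le\sqrt{a(c)/v}$, almost everywhere
$$a'\ge2c\big(1-\sqrt{a/v}\big),\qquad \bar a'=2c\big(1-\sqrt{\bar a/v}\big).$$
So $a-\bar a$ is increasing on any interval where it is negative. It therefore cannot become negative, which proves (13).

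For $0<p<2$, the function $|x|^p$ is a positive multiple of $\int_0^\infty\min(x^2,c^2)c^{p-3}\,dc$. Integrating (13) gives $\mathbb E|\xi|^p\ge v^{p/2}\mathbb E|N|^p$, which is part 1.

Now suppose $v=\mathbb E\xi^2$. Then (13) says that $\mathbb E(\xi^2-c^2)_+\le\mathbb E(vN^2-c^2)_+$. Using $x^4=4\int_0^\infty(x^2-c^2)_+\,c\,dc$, we get $\mathbb E\xi^4\le\frac{10}3v^2$. Equality forces $a=\bar a$, and $a$ determines the law of $|\xi|$. Taking $\xi=\epsilon$ gives part 2.

If $R_{\rm crit}<\infty$, we may take $\xi=\ell_{R_{\rm crit}}$. This gives $\kappa_{R_{\rm crit}}\le10/3$, and part 3 follows from (5). $\square$

### C.2 Proof of Theorem 5

Let $\Omega(x)=\mathbb Ee^{xU_1}$. It is an even power series with positive coefficients. It satisfies $\Omega''+(b-1)\Omega'/x=\Omega$ and $\Omega'\le\Omega$. Write $s=2R$, $v=s+\sigma^2$ and $Y=\|\ell_R\|$.

**Necessity.** Take $R>R_{\rm crit}$. For every $c$ we have $a_c\ge v\mu_c^2\ge v(2\mu_c-1)$. As $\mathbb EY^2=bv$, this gives
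$$P(c):=\mathbb E(Y^2-c^2)_+\le2bv(1-\mu_c)=2v\,\mathbb E\Big[\mathbf 1_{Y>c}+(b-1)\frac{(Y-c)_+}{Y}\Big]. \tag{14}$$
This also holds at $c=0$. The right side is at most $2bv\,\mathbb P(Y>c)$, and $P'(c)=-2c\,\mathbb P(Y>c)$. Hence $P(c)\le bv\,e^{-c^2/(2bv)}$. So $Y$ has all exponential moments, and
$$\mathbb E\,\Omega(hY)=\mathbb Ee^{h\langle\ell_R,U\rangle}=e^{vh^2/2}m(h)<\infty .$$

Fix $h>0$ and let $g(r)=h\Omega'(hr)$. Integrate (14) against the positive measure $\pi=g'(0)\delta_0+g''(c)\,dc$. For $r>0$,
$$\int\mathbf 1_{r>c}\,d\pi=g'(r),\qquad\int(r-c)_+\,d\pi=g(r),\qquad\int(r^2-c^2)_+\,d\pi=2\big(hr\Omega'(hr)-\Omega(hr)+1\big).$$
Since $g'+(b-1)g/r=h^2\Omega(hr)$, we obtain
$$\mathbb E\big[hY\Omega'(hY)-\Omega(hY)\big]+1\le vh^2\,\mathbb E\,\Omega(hY).$$
This rearranges to $hm'(h)\le m(h)-e^{-vh^2/2}$, which implies (4).

**Sufficiency.** Assume (4) and $\|\boldsymbol\epsilon\|\le M$. Let $\xi_s=\ell_R/\sqrt v$. We show that, for large $s$, $V_c(\xi_s)\ge1$ for every $c$. By scaling, this gives $R_{\rm crit}<\infty$.

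*A comparison law.* The density of $Y$ is proportional to $r^{b-1}e^{-r^2/(2v)}q(r)$, where
$$q(r)=F_s(r/s)\,e^{-\sigma^2r^2/(2sv)},\qquad F_s(h)=\mathbb E\big[\Omega(h\|\boldsymbol\epsilon\|)\,e^{-\|\boldsymbol\epsilon\|^2/(2s)}\big].$$
With $h=r/s$,
$$\frac{rq'(r)}{q(r)}=\frac{hF_s'(h)}{F_s(h)}-\frac sv\sigma^2h^2 .$$
As $F_s'\le MF_s$, this is negative when $s\ge\sigma^2$ and $h>2M/\sigma^2$. On $[0,2M/\sigma^2]$ it converges uniformly to $hm'(h)/m(h)<1$ as $s\to\infty$. So there is $\beta\in(0,1)$ such that $r^{-\beta}q(r)$ is nonincreasing for all large $s$.

Let $\bar Y$ have density proportional to $r^{b-1+\beta}e^{-r^2/2}$. The likelihood ratio of $\|\xi_s\|$ to $\bar Y$ is nonincreasing. Thus $\|\xi_s\|$ is stochastically smaller than $\bar Y$, and this remains true when both are conditioned to exceed any $c$.

*Large thresholds.* Let $j_c(r)=r^2-c^2-2-2(b-1)(1-c/r)$. Since $\mathbb E\|\xi_s\|^2=b$, the inequality $V_c(\xi_s)\ge1$ is equivalent to
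$$\mathbb E\big[j_c(\|\xi_s\|);\|\xi_s\|>c\big]\le-b(1-\mu_c)^2 .$$
We have $1-\mu_c\le\mathbb P(\|\xi_s\|>c)$, and $j_c$ is increasing on $(c,\infty)$ once $c^2\ge b-1$. It therefore suffices to show that
$$\mathbb E[j_c(\bar Y)\mid\bar Y>c]\le-b\,\mathbb P(\bar Y>c). \tag{15}$$
Given $\bar Y>c$, the variable $\bar Y^2-c^2$ has density proportional to $(1+y/c^2)^{(b-2+\beta)/2}e^{-y/2}$ on $y>0$. Expanding in $c^{-2}$,
$$\mathbb E[\bar Y^2-c^2\mid\bar Y>c]=2+\frac{2(b-2+\beta)}{c^2}+O(c^{-4}),\qquad \mathbb E[1-c/\bar Y\mid\bar Y>c]=\frac1{c^2}+O(c^{-4}).$$
The left side of (15) is thus $-2(1-\beta)c^{-2}+O(c^{-4})$, while the right side is $O(c^{-4})$. So (15) holds for all $c\ge c_0$, with $c_0$ independent of $s$.

*Bounded thresholds.* As $s\to\infty$, the density of $\xi_s$ converges to that of $Z$ uniformly and in $L^1$. The function $\chi_c(\|z\|)/c$ is at most $1$ outside the unit ball, and its integral over that ball is bounded uniformly in $c$. Hence $\mu_c(\xi_s)/c$ and $a_c(\xi_s)/c^2$ converge to their Gaussian values uniformly in $c$. As $\mu_c(Z)/c$ is bounded away from zero on $(0,c_0]$, we get $V_c(\xi_s)\to V_c(Z)$ uniformly there.

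By (11), the infimum of $V_c(Z)$ over $(0,c_0]$ is attained. It exceeds $1$ by Theorem 1 with $\xi=0$. So $V_c(\xi_s)>1$ on $(0,c_0]$ for large $s$. $\square$

### C.3 Proof of Corollary 1

If $R_{\rm crit}<\infty$, then $m(h)/h$ is decreasing by (4), so
$$m(h)\le h\,m(1)<\infty\qquad\text{for }h\ge1. \tag{16}$$
Since $\Omega(x)\ge\mathbb P(U_1\ge\frac12)\,e^{x/2}$ for $x\ge0$, this forces the noise to be subgaussian. That proves part 1.

For the other parts, let $m_1(x)=e^{-\sigma^2x^2/2}\,\mathbb E\cosh(x\epsilon)$. The law of $U$ is invariant under sign changes of its coordinates, so $m(h)=\mathbb E\prod_im_1(hU_i)$.

In part 2 we may assume that the noise is subgaussian. Put $\alpha=(\kappa-3)\sigma^4/24>0$. There is then a constant $C$ such that $|\log m_1(x)|\le Cx^2$ and $\log m_1(x)\ge\alpha x^4-Cx^6$ for all $x$. The first bound gives $m(1)\le e^C$. We combine the second with Jensen's inequality and the bounds $\mathbb EU_1^4\ge b^{-2}$ and $\mathbb EU_1^6\le15b^{-3}$ to get
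$$\log m(\delta\sqrt b)\ge b(\alpha\delta^4-15C\delta^6).$$
For small fixed $\delta$ and large $b$, this contradicts (16).

In part 3, (12) gives $\mathbb P(|N|>c)\ge e^{-1-c^2/2}$. So, for $x>0$,
$$m_1(x)\ge e^{-1-x^2/2}\int_0^\infty x\sinh(xc)\,e^{-c^2/2}\,dc=\frac{\sqrt{2\pi}}{e}\,x\big(\Phi(x)-\tfrac12\big).$$
Thus $m(h)$ grows at least like $h^b$, which contradicts (16) when $b\ge2$. $\square$

## D Proof of Theorem 6

Let $v=2R+\sigma^2$ and $\tau^2=\kappa_R-1>0$. Set $\delta=\|\ell_R\|^2/(bv)-1$ and $\delta_0=c^2/(bv)-1$. The clipping weight $\min(1,c/\|\ell_R\|)$ is a constant multiple of
$$\omega=(1+h)^{-1/2},\qquad h=\frac{\max(\delta,\delta_0)-\max(0,\delta_0)}{1+\max(0,\delta_0)},$$
where $h=0$ if $c=\infty$. The constant cancels in the ratio, so
$$\frac{\mu_c^2}{\nu_c}=\frac{\big(\mathbb E\omega-b^{-1}\mathbb E[\omega;\delta>\delta_0]\big)^2}{(\mathbb E\omega)^2+\operatorname{Var}\omega+\mathbb E[(\omega^2-1)\delta]}. \tag{17}$$

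The number $h$ lies between $0$ and $\delta$. On $\{\delta\ge-\frac12\}$ we therefore have $|\omega-1|\le|\delta|$ and $|\omega^2-1|\le2|\delta|$. The event $\{\delta<-\frac12\}$ has probability exponentially small in $b$, by the lower Chernoff bound for nonnegative summands. On that event $\omega^2\le bv/\|\ell_R\|^2$. This bound has a second moment that stays bounded for large $b$, since $\|\ell_R\|$ stochastically dominates $\sqrt{2R}\,\|Z\|$. So the event contributes $o(1/b)$ to each expectation in (17).

Take any sequence of thresholds with $\sqrt b\,\delta_0/\tau\to z\in[-\infty,\infty]$. By the central limit theorem, $\sqrt b\,\delta/\tau\to G$ in law. Its square is uniformly integrable, since its second moment equals $1$. Jointly with this,
$$\sqrt b\,(\omega-1)\to-\frac\tau2G_z,\qquad G_z=\max(G,z)-\max(0,z),$$
where $G_{-\infty}=G$ and $G_\infty=0$. The clipping frequency tends to $\bar\Phi(z)$, and $\mathbb E[GG_z]=\bar\Phi(z)$. Passing to the limit in (17),
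$$b\Big(\frac{\mu_c^2}{\nu_c}-1\Big)\to g(z):=(\kappa_R-3)\bar\Phi(z)-\frac{\kappa_R-1}{4}\operatorname{Var}G_z .$$
Every $z\in[-\infty,\infty]$ arises from some sequence of thresholds. Hence every subsequential limit $z$ arising from the optimal thresholds maximizes $g$.

The function $g$ is continuous on $[-\infty,\infty]$. Write $E_+=\mathbb E(G-z)_+$ and $E_-=\mathbb E(z-G)_+$. Then $\frac d{dz}\operatorname{Var}G_z=-2\Phi E_+$, so
$$g'(z)=\frac{\kappa_R-1}{2}\,\varphi(z)\Big(\rho(z)-\frac{2(\kappa_R-3)}{\kappa_R-1}\Big).$$
Direct differentiation gives $\varphi\rho'=E_+E_--\Phi\bar\Phi$. By the Cauchy–Schwarz inequality,
$$\bar\Phi=\operatorname{Cov}(G,G_z)=\operatorname{Var}G_z+E_+E_->\bar\Phi^2+E_+E_- ,$$
so $\rho'<0$. The Mills ratio asymptotics give $\rho(-\infty)=1$ and $\rho(\infty)=0$.

Thus $g$ has a unique maximizer. It is $+\infty$ if $\kappa_R\le3$, it is $-\infty$ if $\kappa_R\ge5$, and otherwise it is the unique zero of $g'$. This proves the theorem. Finally, $g(-\infty)=(3\kappa_R-11)/4$. $\square$

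## E Proof of Proposition 1

Constants depend only on $b$, $T$ and $M$. Let $e_k=\theta_k-\theta^*$, and for $j\ge0$ define
$$q_j(k)=e_k^TK^je_k,\qquad Q_j(t)=\sum_i\lambda_i^ju_i(t).$$
From (1), $Q_j\le Q_0\le C_0$ and $R_t\ge r_0>0$ on $[0,T]$. Stop the iteration when $q_0>C_0+1$ or $\mathcal R(\theta_k)<r_0/2$.

**One step.** Condition on the past at a step before stopping. Let
$$g=\operatorname{clip}_{c_k\sqrt d}(X\ell),\qquad \tilde g=X\operatorname{clip}_{c_k}(\ell),\qquad\Delta=\|X^TX/d-I_b\|.$$
The entries of $X^TK^jX-\operatorname{Tr}(K^{j+1})I_b$ are centered Gaussian quadratic forms of variance at most $2d$. Their $L^p$ norms are therefore $O_p(\sqrt d)$, uniformly in $j$. In particular, $\|\Delta\|_{L^p}=O_p(d^{-1/2})$ for every $p$.

On $\{\Delta\le\frac12\}$ we have $g=(1+\zeta)\tilde g$ with $|\zeta|\le\Delta$. The complementary event has probability smaller than any power of $1/d$. In all cases,
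$$\|g\|^2+\|\tilde g\|^2\le M^2d(2+\Delta),\qquad|\langle w,\tilde g\rangle|\le M\|X^Tw\|.$$
For unit vectors $w$, it follows that
$$\|\langle w,g-\tilde g\rangle\|_{L^2}=O(d^{-1/2}),\qquad\|\langle w,g\rangle\|_{L^2}=O(1),\qquad\mathbb E\,g^TK^jg=b\,a_{c_k}\operatorname{Tr}K^{j+1}+O(\sqrt d).$$
Gaussian integration by parts gives $\mathbb E\tilde g=b\,\mu_{c_k}Ke_k$. Here $a_{c_k}$ and $\mu_{c_k}$ are evaluated at $\mathcal R(\theta_k)=q_1(k)/2$. Hence, uniformly in $j$,
$$q_j(k+1)-q_j(k)=\frac bd\Big(-2\eta_k\mu_{c_k}q_{j+1}(k)+\eta_k^2a_{c_k}\frac{\operatorname{Tr}K^{j+1}}{d}\Big)+O(d^{-3/2})+\mathcal M_j(k+1)-\mathcal M_j(k),$$
where $\mathcal M_j$ is a stopped martingale whose increments have conditional variance $O(d^{-2})$.

**Comparison.** The values $Q_j(kb/d)$ satisfy the same recursion with no martingale term and with error $O(d^{-2})$. By (2), $\mu_c$ and $a_c$ are Lipschitz on $[r_0/2,\infty)$, uniformly in $c\le M$. Put
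$$D_k=\sum_j2^{-j}|q_j(k)-Q_j(kb/d)|,\qquad \mathcal M^*=\sum_j2^{-j}\max_{k\le Td/b}|\mathcal M_j(k)|.$$
Doob's inequality gives $\mathbb E\mathcal M^*=O(d^{-1/2})$. Up to and including the stopping time,
$$D_k\le Cd^{-1/2}+\mathcal M^*+\frac Cd\sum_{i<k}D_i .$$
Grönwall's inequality gives $\max_kD_k=O_{\mathbb P}(d^{-1/2})$ over this range. Stopping requires $D_k\ge\min(1,r_0/2)$, so it occurs with probability tending to zero. Since $|\mathcal R(\theta_k)-R_{kb/d}|\le D_k$, the proposition follows. $\square$
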